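\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,mathtools,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\hmu}{\widehat{\bm\mu}_n}
\newcommand{\hSig}{\widehat{\bm\Sigma}_n}
\newcommand{\bw}{\bm w}
\newcommand{\by}{\bm y}
\newcommand{\bv}{\bm v}
\newcommand{\bL}{\bm L}
\newcommand{\bY}{\bm Y}
\newcommand{\tg}{\widetilde g}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Elementary Proofs for Distributionally Robust Graph Learning under Moment Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of learning a graph from smooth signals whose mean and covariance are uncertain. Wang, Pun, and So proposed a distributionally robust model for this task and proved an out-of-sample guarantee by means of moment inequalities for random matrices. We show that the multinomial theorem and the inequalities of Cauchy--Schwarz, Minkowski, and Markov suffice. The resulting confidence regions are smaller than the original ones, allow a singular covariance, and hold for all Laplacians at once. We also give direct proofs of the optimization results for the model. In particular, one telescoping inequality yields the convergence of the projected gradient method both with and without line search. No concentration inequality or convergence theorem is used as a black box.
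\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
A standard way to infer a graph from signals on its nodes is to look for a Laplacian whose quadratic form is small on those signals~\cite{dong,kalofolias}. With few observations, the graph so obtained may fit new signals poorly. Following the moment-based approach to distributionally robust optimization~\cite{delage}, Wang, Pun, and So~\cite{wps} minimize instead the largest expected value of the quadratic form over all distributions whose first two moments are near the empirical ones. They call this the \emph{Moment-Uncertain Graph Learning} (MUGL) model.

The result that justifies the model, which we regard as the main theorem of~\cite{wps}, says that this family contains the true distribution with high probability~\cite[Theorems 1 and 2]{wps}. Its proof whitens the signals, imports a Schatten-norm moment bound from~\cite{so} that rests on the non-commutative Khintchine inequality, and converts back to the Frobenius norm. A shorter route is to treat matrices as vectors in a Hilbert space, as is customary for covariance operators~\cite{zwald}, and to quote a vector Bernstein inequality. This moves the work into that inequality. It is due to Pinelis and Sakhanenko~\cite{ps}, and results of its type are usually derived from a differential inequality for the hyperbolic cosine of the norm~\cite{pinelis} or from concentration theorems for general functions of independent variables~\cite{mp}.

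The algorithmic results~\cite[Theorems 4 and 5]{wps} also depend on outside work. One invokes~\cite{abs}, and the other asks the reader to rerun the analysis of~\cite{bpr} under weaker hypotheses. This raises two questions:
\begin{itemize}
\item Can the confidence regions be obtained from first principles, in a few lines and with no loss in the radii?
\item Is there a single direct argument for both convergence theorems?
\end{itemize}

\subsection{Our Contributions}
We answer both questions affirmatively, and in doing so reprove all five theorems of~\cite{wps}, one of them with a necessary correction.

\subsubsection{Performance Analysis and Reformulation}
Expand an even power of the norm of a centered sum. Terms in which some index occurs exactly once have mean zero. In the other terms, the factorials in the moment bounds cancel the factorials in the multinomial coefficients, and a geometric series remains. This is the whole proof of the concentration bound (Proposition~\ref{prop:sum}). It involves no symmetrization, martingale, differential inequality, or matrix inequality. Applying the bound twice gives the main theorem (Theorem~\ref{thm:main}). The closed form of the worst-case risk then needs no Lagrange multipliers.

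The bound in Proposition~\ref{prop:sum} is a case of the inequality in~\cite{ps}, and discarding terms with an unrepeated index is the classical moment method; see, e.g.,~\cite[Section 2.1]{tao}. We claim neither as new. Our point is that this expansion alone gives the guarantee of~\cite{wps} in a stronger form.

\subsubsection{Algorithm Analysis}
With a line search, a small subgradient is available at the projected point, whereas the objective is known to decrease at the accepted point. Bonettini et al.~\cite{blppr} bridge this gap by adding a step to the algorithm that compares the two points. We observe that the rejection of the projected point already bounds its objective value from below. A two-case estimate then bounds every step by a telescoping difference (Theorem~\ref{thm:conv}). The surrounding Kurdyka--\L{}ojasiewicz (K\L{}) scheme is standard~\cite{ama,abs}. Non-summable step sizes are treated in~\cite{fgp}, the combination of a desingularizing function with a square root occurs in~\cite{blppr}, and a related two-case estimate for randomized block methods appears in~\cite{block}.

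The correction concerns~\cite[Theorem 4(b)]{wps}, which as printed allows summable step sizes. The iterates still converge in that case, but their limit need not be stationary. We prove stationarity whenever the step sizes have infinite sum.

\subsection{Notation}
For a matrix, $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and spectral norms. The Euclidean norm of a vector is $\|\cdot\|_2$, and $\bm e_i$ is the $i$-th standard basis vector. For a closed convex set $\mathcal C$, we write $\Pi_{\mathcal C}$ for the projection onto it and $N_{\mathcal C}$ for its normal cone. The limiting subdifferential is denoted by $\partial$.

\subsection{Paper Organization}
Section~\ref{sec:model} states the model, proves the main theorem, and derives the reformulation. Section~\ref{sec:alg} treats smoothness and convergence, and Section~\ref{sec:end} concludes. The appendix compares our radii with those of~\cite{wps}.

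\section{Distributionally Robust Graph Learning}\label{sec:model}
\subsection{Problem Formulation}
Let $m\ge2$, and let $\bm x^1,\ldots,\bm x^n\in\R^m$ be independent samples from a distribution $\bbP^*$. Collect them as the columns of $\bm X$, and put
\[
\hmu\coloneqq\frac1n\sum_{j=1}^n\bm x^j,\quad
\hSig\coloneqq\frac1n\sum_{j=1}^n(\bm x^j-\hmu)(\bm x^j-\hmu)^\top.
\]
For $s>0$, let $\mathcal L_s$ consist of the symmetric $m\times m$ matrices with non-positive off-diagonal entries, zero row sums, and trace $2s$. Every $\bL\in\mathcal L_s$ is positive semidefinite, so $0<\|\bL\|\le2s$. Given $\rho_1,\rho_2>0$, the ambiguity set $\mathcal M(\bL,\rho_1,\rho_2)$ consists of the distributions whose mean $\bm\mu$ and covariance $\bm\Sigma$ obey
\[
\|\bL^{1/2}(\bm\mu-\hmu)\|_2\le\rho_1,\qquad\|\bm\Sigma-\hSig\|_F\le\rho_2.
\]
For a regularizer $h$ with values in $\R\cup\{+\infty\}$, the MUGL model minimizes $W(\bL)+h(\bL)$ over $\mathcal L_s$, where
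\[
W(\bL)\coloneqq\sup_{\Q\in\mathcal M(\bL,\rho_1,\rho_2)}\E_{\bm x\sim\Q}[\bm x^\top\bL\bm x].
\]

\subsection{Bound on Out-of-Sample Risk}
We work under the moment growth condition of~\cite{wps}.

\begin{assumption}\label{asp:mom}
The distribution $\bbP^*$ has mean $\bm\mu^*$ and covariance $\bm\Sigma^*$, and for some $c>0$,
\[
\E_{\bm x\sim\bbP^*}[\|\bm x-\bm\mu^*\|_2^p]\le(cp)^{p/2}\quad\text{for all }p\ge1.
\]
\end{assumption}

The following estimate handles the mean and the covariance alike.

\begin{proposition}[cf.~\cite{ps}]\label{prop:sum}
Let $\bY_1,\ldots,\bY_n$ be independent mean-zero random elements of a finite-dimensional real inner product space with norm $|\cdot|$. Suppose that $b>0$ and $\E|\bY_j|^p\le p!\,b^p$ for all $j$ and all integers $p\ge2$. Then $\bm S\coloneqq\bY_1+\cdots+\bY_n$ satisfies, for every $u>0$,
\[
\Pr\big(|\bm S|>b(2\sqrt{nu}+u)\big)\le2e^{-u}.
\]
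\end{proposition}
\begin{proof}
By scaling, take $b=1$. Expand
\[
|\bm S|^{2k}=\sum_{j_1,\ldots,j_{2k}}\langle\bY_{j_1},\bY_{j_2}\rangle\cdots\langle\bY_{j_{2k-1}},\bY_{j_{2k}}\rangle,
\]
and consider a term in which each index $j$ occurs $p_j$ times. If some $p_j=1$, the term is linear in $\bY_j$ and has mean zero by independence. Otherwise, Cauchy--Schwarz and independence bound its mean by $\prod_j\E|\bY_j|^{p_j}\le\prod_jp_j!$. Exactly $(2k)!/\prod_jp_j!$ terms have these multiplicities. Hence
\[
\frac{\E|\bm S|^{2k}}{(2k)!}\le\#\Big\{\bm p\in\{0,2,3,\ldots\}^n:\sum_jp_j=2k\Big\}.
\]
The right-hand side is the coefficient of $z^{2k}$ in $(1+z^2+z^3+\cdots)^n$. Multiplying by $z^{2k}$ and summing over $k\ge0$ gives, for $0<z<1$,
\[
\E\cosh(z|\bm S|)\le\Big(1+\frac{z^2}{1-z}\Big)^n\le\exp\Big(\frac{nz^2}{1-z}\Big).
\]
By Markov's inequality,
\[
\Pr(|\bm S|>t)\le2\exp\Big(\frac{nz^2}{1-z}-zt\Big).
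\]
For $t=2\sqrt{nu}+u$ and $z=\sqrt u/(\sqrt n+\sqrt u)$, we have $nz/(1-z)=\sqrt{nu}$, so the exponent is $-z(\sqrt{nu}+u)=-u$.
\end{proof}

\begin{theorem}[Confidence regions for the mean and covariance]\label{thm:main}
Let Assumption~\ref{asp:mom} hold and let $\delta\in(0,1)$. Put $u\coloneqq\ln(4/\delta)$ and $\varepsilon\coloneqq2\sqrt{u/n}+u/n$. With probability at least $1-\delta$, both of the following hold:
\begin{gather}
(\hmu-\bm\mu^*)^\top\bL(\hmu-\bm\mu^*)\le2sc\,\varepsilon^2\ \text{ for all }\bL\in\mathcal L_s,\label{eq:mean}\\
\|\hSig-\bm\Sigma^*\|_F\le2ec\,\varepsilon+c\,\varepsilon^2.\label{eq:cov}
\end{gather}
\end{theorem}
\begin{proof}
Let $\bm\xi_j\coloneqq\bm x^j-\bm\mu^*$ and $\bm Z_j\coloneqq\bm\xi_j\bm\xi_j^\top-\bm\Sigma^*$. Both have mean zero. For an integer $p\ge2$, we have
\begin{align*}
(p!)^2&=\textstyle\prod_{i=1}^pi(p+1-i)\ge p^p,\\
(p+1)^p/p!&=\textstyle\prod_{i=1}^p(1+1/i)^i\le e^p.
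\end{align*}
The first line gives $\E\|\bm\xi_j\|_2^p\le p!\,c^{p/2}$. Since $\|\bm\Sigma^*\|_F\le\tr\bm\Sigma^*\le2c$, we have $\|\bm Z_j\|_F\le\|\bm\xi_j\|_2^2+2c$. Minkowski's inequality and the second line then give
\[
\E\|\bm Z_j\|_F^p\le(2cp+2c)^p\le p!\,(2ec)^p.
\]
Apply Proposition~\ref{prop:sum} to the $\bm\xi_j$ and to the $\bm Z_j$. Outside an event of probability at most $4e^{-u}=\delta$,
\[
\|\hmu-\bm\mu^*\|_2\le\sqrt c\,\varepsilon,\qquad\Big\|\frac1n\sum_{j=1}^n\bm Z_j\Big\|_F\le2ec\,\varepsilon.
\]
Now \eqref{eq:mean} follows from $\|\bL\|\le2s$, and \eqref{eq:cov} follows from
\[
\hSig-\bm\Sigma^*=\frac1n\sum_{j=1}^n\bm Z_j-(\hmu-\bm\mu^*)(\hmu-\bm\mu^*)^\top.\qedhere
\]
\end{proof}

Thus, if $\rho_1^2$ and $\rho_2$ are at least the right-hand sides of \eqref{eq:mean} and \eqref{eq:cov}, then with probability at least $1-\delta$ we have $\bbP^*\in\mathcal M(\bL,\rho_1,\rho_2)$, and hence
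\[
\E_{\bm x\sim\bbP^*}[\bm x^\top\bL\bm x]\le W(\bL),
\]
for all $\bL\in\mathcal L_s$ simultaneously. In particular, the bound applies to a Laplacian learned from the data. The original statements are special cases.

\begin{corollary}[{\cite[Theorems 1 and 2]{wps}}]\label{cor:wps}
Let Assumption~\ref{asp:mom} hold with $\bm\Sigma^*\ne\bm0$, and let $\delta\in(0,e^{-2})$. With $c_0=2sc$, $c_1=c/\|\bm\Sigma^*\|$, and $c_2=c$, the right-hand sides of \eqref{eq:mean} and \eqref{eq:cov} are at most $4c_0e^2\ln^2(1/\delta)/n$ and
\[
\frac{4c_1(2e/3)^{3/2}\ln^{3/2}(2m^{3/2}/\delta)}{n^{1/2}}\|\bm\Sigma^*\|+\frac{4c_2e^2\ln^2(2/\delta)}{n},
\]
respectively. The first assertion also holds when $\bm\Sigma^*=\bm0$.
\end{corollary}
\noindent The arithmetic is carried out in the appendix. Note that the factor $\ln^{3/2}(2m^{3/2}/\delta)$ in the leading term has become $\ln^{1/2}(4/\delta)$ in \eqref{eq:cov}.

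\subsection{Reformulation of the MUGL Model}
\begin{proposition}[{\cite[Proposition 2]{wps}}]\label{prop:closed}
For every $\bL\in\mathcal L_s$,
\[
W(\bL)=\big(\|\bL^{1/2}\hmu\|_2+\rho_1\big)^2+\tr(\hSig\bL)+\rho_2\|\bL\|_F.
\]
\end{proposition}
\begin{proof}
A distribution with mean $\bm\mu$ and covariance $\bm\Sigma$ has risk $\|\bL^{1/2}\bm\mu\|_2^2+\tr(\bm\Sigma\bL)$. The triangle inequality for the first term and Cauchy--Schwarz for the second give ``$\le$''. Equality holds for the Gaussian distribution with $\bm\mu=\hmu+\rho_1\bm q$ and $\bm\Sigma=\hSig+\rho_2\bL/\|\bL\|_F\succeq\bm0$. Here $\bm q$ is any vector with $\|\bL^{1/2}\bm q\|_2=1$, taken to be a positive multiple of $\hmu$ if $\bL^{1/2}\hmu\ne\bm0$.
\end{proof}

After expanding the square and dropping the constant $\rho_1^2$, the MUGL objective becomes
\begin{equation}\label{eq:reform}
\frac1n\tr(\bm X^\top\bL\bm X)+2\rho_1\|\bL^{1/2}\hmu\|_2+\rho_2\|\bL\|_F+h(\bL).
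\end{equation}

\section{Solving the MUGL Model}\label{sec:alg}
\subsection{Vectorized Formulation and Its Smoothness}
The injective linear map
\[
\mathcal F(\bw)\coloneqq\sum_{i<j}w_{ij}(\bm e_i-\bm e_j)(\bm e_i-\bm e_j)^\top
\]
sends the simplex $\Delta\coloneqq\{\bw\ge\bm0:\bm1^\top\bw=s\}$ onto $\mathcal L_s$. With $a_{ij}\coloneqq((\hmu)_i-(\hmu)_j)^2$, the objective \eqref{eq:reform} at $\bL=\mathcal F(\bw)$ is
\begin{multline*}
g(\bw)\coloneqq\frac1n\tr(\bm X^\top\mathcal F(\bw)\bm X)+2\rho_1\sqrt{\bm a^\top\bw}\\
+\rho_2\|\mathcal F(\bw)\|_F+h(\mathcal F(\bw)).
\end{multline*}
Let $\tg$ equal $g$ on $\Delta$ and $+\infty$ elsewhere, and put
\[
\Omega\coloneqq\{\bw:\bm a^\top\bw>0,\ \mathcal F(\bw)\in\dom h\}.
\]
The next assumption covers the regularizers of both~\cite[Theorem 4]{wps} and~\cite[Theorem 5]{wps}.

\begin{assumption}\label{asp:h}
The distribution $\bbP^*$ has a density. The set $\dom h$ is open and meets $\mathcal L_s$, the function $h$ is $C^1$ on it, and $\nabla h$ is Lipschitz on each compact subset of $\mathcal L_s\cap\dom h$.
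\end{assumption}

\begin{theorem}[{Smoothness; \cite[Theorems 3, 4(a), 5(a)]{wps}}]\label{thm:smooth}
If $\bbP^*$ has a density, then almost surely $\bm a^\top\bw>0$ on $\Delta$, and $g-h\circ\mathcal F$ is $C^\infty$ near $\Delta$. Under Assumption~\ref{asp:h}, it follows that $\Omega$ is open, $\dom\tg=\Omega\cap\Delta\ne\emptyset$, $g$ is $C^1$ on $\Omega$, and $\nabla g$ is Lipschitz on each compact subset of $\Omega\cap\Delta$. If $\nabla h$ is locally Lipschitz on all of $\dom h$, then so is $\nabla g$ on $\Omega$.
\end{theorem}
\begin{proof}
Given $\bm x^2,\ldots,\bm x^n$, the equation $a_{ij}=0$ confines $\bm x^1$ to a hyperplane, which has probability zero. So almost surely every $a_{ij}$ is positive, and the open half-space $\{\bw:\bm a^\top\bw>0\}$ contains $\Delta$. On this half-space $\mathcal F(\bw)\ne\bm0$, so the first three terms of $g$ are $C^\infty$ there. The fourth term inherits its regularity from $h$ because $\mathcal F$ is linear.
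\end{proof}

\subsection{PGD Method and Its Convergence Analysis}
Fix $\beta,\gamma\in(0,1)$ and step sizes $\eta_k\in(0,\eta_{\max}]$. The line-search projected gradient method (LS-PGD) of~\cite{wps} computes
\begin{gather*}
\by^k\coloneqq\Pi_\Delta(\bw^k-\eta_k\nabla g(\bw^k)),\qquad\bv^k\coloneqq\by^k-\bw^k,\\
\Gamma_k\coloneqq\nabla g(\bw^k)^\top\bv^k+\frac{\|\bv^k\|_2^2}{2\eta_k}.
\end{gather*}
It then sets $\bw^{k+1}\coloneqq\bw^k+\tau_k\bv^k$, where $\tau_k$ is the first $\theta$ in the list $1,\gamma,\gamma^2,\ldots$ for which
\begin{equation}\label{eq:armijo}
\tg(\bw^k+\theta\bv^k)\le\tg(\bw^k)+\beta\theta\Gamma_k.
\end{equation}
The plain method (PGD) sets $\bw^{k+1}\coloneqq\by^k$.

A point $\bar\bw\in\Omega\cap\Delta$ is \emph{stationary} if $-\nabla g(\bar\bw)\in N_\Delta(\bar\bw)$. This says that $\bar\bw$ is supported on the smallest coordinates of $\nabla g(\bar\bw)$, which is the KKT condition used in~\cite{wps}. The only subdifferential rule we need is $\partial\tg=\nabla g+N_\Delta$ on $\Omega\cap\Delta$~\cite[8.8(c) and 8.12]{rw}. The remaining hypothesis of~\cite{wps} is the following.

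\begin{definition}[{K\L{} property~\cite[Section 2]{abs}}]\label{def:kl}
A function $f$ has the K\L{} property if it is proper and lower semicontinuous and the following holds at each $\bar\bw$ with $\partial f(\bar\bw)\ne\emptyset$. There are $\nu>0$ and a continuous concave function $\varphi$ on $[0,\nu)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\nu)$, such that
\[
\varphi'(f(\by)-f(\bar\bw))\dist(\bm0,\partial f(\by))\ge1
\]
for all $\by$ near $\bar\bw$ with $0<f(\by)-f(\bar\bw)<\nu$.
\end{definition}

\begin{theorem}[{Convergence; cf.~\cite[Theorems 4(b), 5(b)]{wps}}]\label{thm:conv}
Under Assumption~\ref{asp:h}, the following holds almost surely. If $\tg$ has the K\L{} property and $\bw^0\in\Omega\cap\Delta$, then LS-PGD is well defined and its iterates converge. The limit is stationary if $\sum_k\eta_k=\infty$. The same conclusions hold for PGD if $\mathcal L_s\subset\dom h$ and $0<\eta_k\le1/\ell_g$, where $\ell_g$ is a Lipschitz constant of $\nabla g$ on $\Delta$.
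\end{theorem}
\begin{proof}
We work on the event of Theorem~\ref{thm:smooth}. The set $K\coloneqq\{\bw:\tg(\bw)\le\tg(\bw^0)\}$ is compact and lies in $\Omega$. Choose $\kappa>0$ so that $K'\coloneqq\{\bw\in\Delta:\dist(\bw,K)\le\kappa\}$ lies in $\Omega$, and let $\ell>0$ be a Lipschitz constant of $\nabla g$ on $K'$. Write $d_k\coloneqq\|\bv^k\|_2\le2s$ and $D_k\coloneqq g(\bw^k)-g(\bw^{k+1})$.

\smallskip\noindent\emph{Step 1: The line search.} The projection satisfies
\begin{equation}\label{eq:normal}
-\bv^k/\eta_k-\nabla g(\bw^k)\in N_\Delta(\by^k).
\end{equation}
Pairing this with $\bw^k-\by^k$ gives $\Gamma_k\le-d_k^2/(2\eta_k)$. Suppose that $\bw^k\in K$ and $0<\theta\le\theta_0\coloneqq\min\{1,\kappa/(2s),1/(\ell\eta_{\max})\}$. The segment from $\bw^k$ to $\bw^k+\theta\bv^k$ lies in $K'$, so
\begin{align*}
g(\bw^k+\theta\bv^k)-g(\bw^k)&\le\theta\nabla g(\bw^k)^\top\bv^k+\ell\theta^2d_k^2/2\\
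&\le\theta\Gamma_k\le\beta\theta\Gamma_k.
\end{align*}
The same computation with $\theta=1$ and $\ell=\ell_g$ shows that PGD, under the stated conditions, is an instance of LS-PGD. By induction, all iterates lie in $K$ and $\tau_k\ge\tau\coloneqq\gamma\theta_0$. With $C\coloneqq2/(\beta\tau)$, we obtain
\begin{equation}\label{eq:two}
d_k^2\le C\eta_kD_k,\qquad\tg(\by^k)\ge g(\bw^k)-D_k/\tau.
\end{equation}
The first inequality follows from $D_k\ge-\beta\tau_k\Gamma_k$. The second is clear if $\tau_k=1$. If $\tau_k<1$, then $\theta=1$ failed \eqref{eq:armijo}, so $\tg(\by^k)-g(\bw^k)>\beta\Gamma_k\ge-D_k/\tau_k$.

\smallskip\noindent\emph{Step 2: A telescoping bound.} Let $\bar\bw\in K$ be a cluster point of the iterates. Then $r_k\coloneqq g(\bw^k)-g(\bar\bw)$ decreases to $0$, and $d_k\to0$ by \eqref{eq:two}. Take $\varphi,\nu$ from Definition~\ref{def:kl} at $\bar\bw$. By continuity of $g$, there is $\epsilon\in(0,\kappa/2)$ such that the K\L{} inequality holds at every $\by\in\Delta$ with $\|\by-\bar\bw\|_2<2\epsilon$ and $g(\by)>g(\bar\bw)$. Choose $k_0$ so that $d_k<\epsilon$ and $r_k<\nu$ for $k\ge k_0$. Put $B\coloneqq1+\ell\eta_{\max}$ and
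\[
\Psi(r)\coloneqq\frac4\tau\sqrt{C\eta_{\max}r}+2BC\varphi(r/2).
\]
We claim that if $k\ge k_0$ and $\|\bw^k-\bar\bw\|_2<\epsilon$, then
\begin{equation}\label{eq:tele}
d_k\le\Psi(r_k)-\Psi(r_{k+1}).
\end{equation}
Both summands of $\Psi$ are increasing, so it suffices to bound $d_k$ by the drop in one of them.

If $D_k\ge\tau r_k/2$, then $\sqrt{r_{k+1}}\le(1-\tau/4)\sqrt{r_k}$. Since $D_k\le r_k$, \eqref{eq:two} gives
\[
d_k\le\sqrt{C\eta_{\max}r_k}\le\frac4\tau\sqrt{C\eta_{\max}}\,(\sqrt{r_k}-\sqrt{r_{k+1}}).
\]

If $D_k<\tau r_k/2$, then $g(\by^k)-g(\bar\bw)>r_k/2>0$ by \eqref{eq:two}, so the K\L{} inequality applies at $\by^k\in K'$. Adding $\nabla g(\by^k)$ to \eqref{eq:normal} shows that $\dist(\bm0,\partial\tg(\by^k))\le Bd_k/\eta_k$. As $\varphi'$ is non-increasing, we get $1\le B\varphi'(r_k/2)d_k/\eta_k$. Multiply by $d_k$ and use \eqref{eq:two} and concavity:
\[
d_k\le BC\varphi'(r_k/2)D_k\le2BC\big(\varphi(r_k/2)-\varphi(r_{k+1}/2)\big).
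\]
This proves \eqref{eq:tele}.

\smallskip\noindent\emph{Step 3: The limit.} For $k\ge k_0$, let $V_k\coloneqq\|\bw^k-\bar\bw\|_2+\Psi(r_k)$. Since $\|\bw^{k+1}-\bw^k\|_2\le d_k$, \eqref{eq:tele} shows that $V_{k+1}\le V_k$ whenever $V_k<\epsilon$. Also $\liminf_kV_k=0$. Hence $V_k\to0$, so $\bw^k\to\bar\bw$, and summing \eqref{eq:tele} gives $\sum_kd_k<\infty$. If $\sum_k\eta_k=\infty$, then $d_k/\eta_k\to0$ along a subsequence. Passing to the limit in \eqref{eq:normal} along it yields $-\nabla g(\bar\bw)\in N_\Delta(\bar\bw)$.
\end{proof}

In~\cite[Theorem 5]{wps} the step sizes are bounded away from zero, so that result is covered as stated. In~\cite[Theorem 4(b)]{wps} the only requirement is $\eta_k\in(0,1/\ell_g)$, and this is not enough for stationarity. Indeed, PGD travels a total distance of at most $\max_\Delta\|\nabla g\|_2\sum_k\eta_k$, and the stationary points form a closed set. From any non-stationary $\bw^0$, step sizes with a sufficiently small sum therefore lead to a non-stationary limit.

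\section{Conclusion}\label{sec:end}
We have derived the out-of-sample guarantee for the MUGL model from one multinomial expansion, with smaller radii and uniformly over Laplacians. We have also reduced the convergence of PGD and LS-PGD to one telescoping inequality. Since the model and the algorithms are unchanged, we refer to~\cite{wps} for numerical results.

\appendix[Proof of Corollary~\ref{cor:wps}]
Since $\ln(1/\delta)>2$ and $m\ge2$, the number $u=\ln(4/\delta)$ satisfies
\[
3<u\le1.7\ln(1/\delta),\qquad u\le\ln(2m^{3/2}/\delta).
\]
As $u>1$, we have $\varepsilon\le3u/\sqrt n$. Using $5.1<2e$ and $u>3$, respectively, we obtain
\[
\varepsilon\le\frac{2e\ln(1/\delta)}{\sqrt n},\qquad\varepsilon\le\frac{\sqrt3\,\ln^{3/2}(2m^{3/2}/\delta)}{\sqrt n}.
\]
The first bound handles the terms $2sc\,\varepsilon^2$ and $c\,\varepsilon^2$. The second handles $2ec\,\varepsilon$, because $2e\sqrt3<9.5<4(2e/3)^{3/2}$. This proves the corollary.

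The statements in~\cite{wps} assert only that $c_0,c_1,c_2$ exist, but the values used in their proofs are recovered too. There, $c_2=c$ and $c_1\ge c'$, where $c'$ is a moment growth constant of $(\bm\Sigma^*)^{-1/2}(\bm x-\bm\mu^*)$. The smallest admissible $c$ satisfies $c\le c'\|\bm\Sigma^*\|$, so our $c_1$ is no larger. Their $c_0$ is a moment growth constant common to the vectors $\bL^{1/2}(\bm x-\bm\mu^*)$, $\bL\in\mathcal L_s$. Applying Proposition~\ref{prop:sum} to $\bL^{1/2}\bm\xi_j$ with $b=\sqrt{c_0}$ gives, for each fixed $\bL$, the bound \eqref{eq:mean} with this $c_0$ in place of $2sc$.

\end{document}
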